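# Robust Regression with Universal Sample Exponents for Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $w^*\in\mathbb R^p$ from $y=X^\top w^*+b$, where an adversary who knows $X$ and $w^*$ chooses $b\in\mathbb R^n$ with at most $\alpha n$ nonzero entries. Bhatia, Jain and Kar proved that hard thresholding solves this problem for sub-Gaussian designs when $\alpha$ is below a small constant that depends on the distribution.

We give a polynomial-time algorithm that reaches the information-theoretic breakdown point of every sub-Gaussian design from $O(p^6\log p)$ samples. The exponent 6 depends neither on the distribution nor on the distance to the breakdown point. For designs with a density, the algorithm tolerates every $\alpha<1/3$ with $O(p^2\log p)$ samples, every $\alpha<7/15$ with $O(p^4\log p)$ samples, and every $\alpha<1/2$ with $O(p^6\log p)$ samples.

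We also prove a low-degree lower bound that matches all three exponents and both transition points.

> *"Normality is a myth; there never was, and never will be, a normal distribution."*
> R. C. Geary, *Testing for Normality*, 1947.

## 1 Introduction

In Robust Least Squares Regression (RLSR) we observe $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ and
$$y=X^\top w^*+b+\varepsilon,\qquad \|b\|_0\le\alpha n,\tag{1}$$
where $b$ holds gross corruptions and $\varepsilon$ is dense noise. The main theorem of Bhatia, Jain and Kar [1] shows that their algorithm TORRENT converges geometrically under a deterministic condition on $X$. Gaussian designs meet this condition for $\alpha<1/65$ and $n=\Omega(p)$. Other sub-Gaussian designs meet it for a fraction that shrinks as the sub-Gaussian constant grows.

Better constants are known for special designs. Mukhoty et al. [2] improved the constant using reweighted least squares. $L_1$ regression tolerates $\alpha<0.239$ for Gaussian designs, and strictly less for random signs [3, 4]. Computational barriers for the Gaussian problem with dense noise are studied in [5].

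Sum-of-squares algorithms for list decoding [6, 7, 8] handle every $\alpha<1/2$, with a large polynomial sample size. They require *certifiable anti-concentration*, which those papers establish for Gaussian and other rotationally invariant laws. Bakshi et al. [9] extend it to anti-concentrated bounded product laws and $L_p$ balls, with quasi-polynomial time and sample size. For arbitrary sub-Gaussian laws, the moment certificates of [10] again tolerate only a fraction that depends on the sub-Gaussian constant.

**Our Contributions:** Let $q_0$ be the largest probability that the design assigns to a hyperplane through the origin. No estimator can tolerate $\alpha>(1-q_0)/2$. For every sub-Gaussian design, our algorithm HERMIT converges geometrically in the following ranges (Theorem 5).

| Samples | Corruption tolerated | Low-degree tests need this exponent, even with $q_0=0$, when |
|---|---|---|
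| $O(p^2\log p)$ | $\alpha<\frac13(1-q_0)$ | $\alpha>0$ |
| $O(p^4\log p)$ | $\alpha<\frac7{15}(1-q_0)$ | $\alpha>1/3$ |
| $O(p^6\log p)$ | $\alpha<\frac12(1-q_0)$ | $\alpha>7/15$ |

The result improves on the works above in three ways: a) the design may be discrete, have dependent coordinates and have an unknown covariance, b) the breakdown point is optimal for each design, and c) the sample exponents are absolute constants. There are two costs. HERMIT uses more samples than TORRENT, and the last column is evidence that this is unavoidable. Also, the exponent of its *running time* depends on the sub-Gaussian constant, a small-ball scale and the margin to the threshold, so we make no claim of practicality.

The proof builds on van Handel's comparison theorem [11] and the coupling of Hua, Song and Tudose [12], which Chen and Sanz-Alonso [13] used to bound polynomial moments. Sub-Gaussian comparison was used in robust statistics in [10]. Several other ideas are borrowed:

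- Separating directions with nearly Gaussian projections from exceptional ones appears in [9].
- Response-dependent Hermite statistics appear in [14], and dimension reduction through tensors of bounded Frobenius norm in [15].
- Iterating the Poincaré inequality on Appell polynomials appears in [16].
- Our random guesses use the shift argument behind the dual Sudakov inequality [17]. Related algorithms are in [18, 19].
- Bounding an atom by the Christoffel function is classical.

**Paper Organization:** Section 2 defines the properties of the design that we need, and Section 3 describes the algorithm. Section 4 states the convergence guarantees and Section 5 the lower bounds. Complete proofs are in the appendices.

## 2 Problem Formulation

In model (1), the vectors $w^*$, $b$ and $\varepsilon$ may depend arbitrarily on $X$, but not on the algorithm's random choices. We assume that $p\ge2$ and that $\alpha n$ is an integer. Point $i$ is *clean* if $b_i=0$.

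We write $\operatorname{avg}$ for $\frac1n\sum_{i=1}^n$, $I$ for a uniformly random index in $[n]$, and $Z$ for a standard normal scalar. Let $\hat\Sigma=XX^\top/n$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

For a tensor $U$ of order $m$, put $U(v)=\langle U,v^{\otimes m}\rangle$. Let $U^{[a]}$ be its $p^a\times p^{m-a}$ flattening, and let $U^\flat=U^{[\lfloor m/2\rfloor]}$. Homogeneous polynomials are identified with symmetric tensors. Hermite polynomials are defined by $e^{zt-sz^2/2}=\sum_j\mathrm{He}_j(t;s)z^j/j!$, and $\mathrm{He}_j(t)=\mathrm{He}_j(t;1)$.

**Definition 1 (SSC Property [1]).** $X$ has *Subset Strong Convexity* at level $\gamma$ with constant $\lambda_\gamma$ if $\sum_{i\in S}\langle x_i,v\rangle^2\ge\lambda_\gamma\|v\|^2$ for all $v$ and all $S$ with $|S|\ge\gamma n$.

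**Definition 2 (Hermite Property).** $X$ has the *Hermite property* at level $(d,B,\eta)$ if there are symmetric tensors $Q^*_{im}$ of order $m$, for $i\in[n]$ and $2\le m\le d$, such that the tensors $H_{ij}$ defined by
$$\sum_j H_{ij}(v)\frac{z^j}{j!}=\exp\Big(z\langle x_i,v\rangle-\sum_{m=2}^dQ^*_{im}(v)\frac{z^m}{m!}\Big)\tag{2}$$
satisfy the following.

- (H1) $Q^*_{i2}\succeq0$, and $\|(Q^*_{im})^{[a]}\|\le B$ for $1\le a<m$.
- (H2) $\operatorname{avg}\langle H_{i2},U\rangle^2\le B\|U\|_F^2$ for all matrices $U$.
- (H3) $\operatorname{avg}|\langle H_{ij},U\rangle|\le B\|U\|_F+\eta\|U^\flat\|_*$ for $1\le j\le d$ and all tensors $U$ of order $j$.

**Definition 3 (Regular Designs).** A random vector $x$ with invertible $\Sigma=\mathbb Exx^\top$ is *$(K,\tau,q)$-regular* if, for all $v\ne0$ and $t\ge0$,
$$\mathbb P\big[|\langle x,v\rangle|>t\|v\|_\Sigma\big]\le2e^{-t^2/2K^2},\qquad\mathbb P\big[|\langle x,v\rangle|\le\tau\|v\|_\Sigma\big]\le q .$$

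*Remark 1.* The second condition excludes no distribution: for each $q>q_0$ it holds for some $\tau>0$. Otherwise, a limit point of violating unit vectors as $\tau\to0$ would be normal to a hyperplane of probability at least $q$.

## 3 HERMIT: Hermite-guided Iterative Thresholding

Set $(\alpha_0,\alpha_1,\alpha_2,\alpha_3)=(0,\frac13,\frac7{15},\frac12)$. Fix $k\in\{1,2,3\}$ and let $d=4k$. The algorithm is given the parameters $\alpha,\gamma,\lambda,\nu,B$ of Theorem 4. It uses constants $A,B_1,\eta$, fixed in Appendix A, and
$$\zeta=\sqrt\lambda/8,\qquad s_0=\lambda\zeta^2/2,\qquad L=\lceil16B_1^2/\eta^2\rceil .$$
We change coordinates so that $\hat\Sigma=\mathrm{Id}$. The algorithm has five components.

**Hard thresholding.** Let $\ell(w)^2$ be $1/n$ times the sum of the $(1-\alpha)n$ smallest squared residuals $(y_i-\langle x_i,w\rangle)^2$.

**Variance proxies.** We compute symmetric matrices $Q_1,\dots,Q_n$ such that
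$$0\preceq Q_i\preceq2B\,\mathrm{Id},\qquad\operatorname{avg}\langle x_ix_i^\top-Q_i,U\rangle^2\le2B\|U\|_F^2\quad\text{for all }U.\tag{3}$$
By a Schur complement, this is a semidefinite program (SDP).

**Gaussian guesses.** Let $D$ be a random symmetric tensor of order $m$. Its *slices* $(M_c)$ are the single matrix $D$ if $m=2$, and the $p$ matrices $D(e_c,\cdot)^{[1]}\in\mathbb R^{p\times p^{m-2}}$ if $m\ge3$. Then $\mathrm{Guess}(D)$ is a fresh centered Gaussian matrix $W$ with
$$\mathbb E\langle W,U\rangle^2=\vartheta^{-2}\,\mathbb E\sum_c\langle M_c,U\rangle^2,\qquad\vartheta=8\sqrt{2B_1d\log p}\,/\eta .$$

**Test polynomials.** Let $\mathcal K_k(a,t)=\sum_{j\le2k}\mathrm{He}_j(a)\mathrm{He}_j(t)/j!$ and $\pi_a(t)=\mathcal K_k(a,t)/\mathcal K_k(a,a)$. Given residuals $r_i$ and variances $s_i\in[0,2B]$, let $J=\{i:s_i<s_0\}$.

- If $|J|\ge\gamma n$, put $P_i(t)=t^2$ for $i\in J$, and $P_i=0$ for $i\notin J$.
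- If $|J|<\gamma n$, put $P_i=1$ for $i\in J$, and $P_i(t)=\pi_{r_i/\sqrt{s_i}}(t/\sqrt{s_i})^2$ for $i\notin J$.

Define coefficients $c_{ij}$ by
$$P_i(t)=\mathbb EP_i(\sqrt{s_i}Z)+A\sum_{j=1}^dc_{ij}\,\mathrm{He}_j(t;s_i).\tag{4}$$

**The correction program.** For each $i$, consider jointly Gaussian centered tensors of two kinds: symmetric $D_{im}$ of order $m$ for $2\le m\le d$, and $G_{ijml}$ of order $j-m-l$ for $m\ge2$, $l\ge0$, $m+l\le j\le d$. The unknowns are their covariance matrices, one for each $i$, and tensors $F_j$ of order $j$ for $1\le j\le d$. Define symmetric tensors $\tilde H_{ij}$ by
$$\tilde H_{ij}(v)=\mathrm{He}_j\big(\langle x_i,v\rangle;Q_i(v)\big)+\sum_{m,l}\langle x_i,v\rangle^l\;\mathbb E\big[D_{im}(v)G_{ijml}(v)\big].\tag{5}$$
These are affine in the unknowns, so the following constraints form an SDP.

- (P1) $\mathbb ED_{im}^{[a]}(D_{im}^{[a]})^\top\preceq B_1\mathrm{Id}$ for $1\le a<m$, and $\mathbb EG_{ijml}^\flat(G_{ijml}^\flat)^\top\preceq B_1\mathrm{Id}$.
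- (P2) $\operatorname{avg}\mathbb E\langle D_{i2},U\rangle^2\le B_1\|U\|_F^2$ for all $U$.
- (P3) $\|F_j\|_F\le B_1$ and $\|(\operatorname{avg}c_{ij}\tilde H_{ij}-F_j)^\flat\|\le2\eta$.

**Algorithm 1 (HERMIT).** Solve (3) and let $w$ be the least squares estimate. Repeat the following $T$ times, stopping if $\ell(w)=0$, and return the final iterate $w^T$.

1. Put $R=2\ell(w)/\sqrt\lambda$.
2. Run WALK on $(y-X^\top w)/R$ independently $\lceil p^C\log(2T/\delta)\rceil$ times.
3. Replace $w$ by a minimizer of $\ell$ among $w$ and the points $w+R\hat u$, for all visited $\hat u$.

**Algorithm 2 (WALK).** On input $\bar y$, start at $\hat u=0$ and take $L^2$ steps of the following form.

1. Draw $W=\mathrm{Guess}(Q_I)$. Minimize $\|\operatorname{avg}\langle Q_i,V\rangle Q_i-W\|$ over $V\succeq0$ with $\operatorname{tr}V\le1$, to additive accuracy $\eta/2$. Put $s_i=\langle Q_i,V\rangle$.
2. Put $r_i=\bar y_i-\langle x_i,\hat u\rangle$, compute the $c_{ij}$, and solve the correction program.
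3. Choose uniformly one of $F_1^{[1]},\dots,F_d^{[1]},\mathrm{Guess}(D_{I2}),\dots,\mathrm{Guess}(D_{Id})$. Choose uniformly one of its top $\min(L,p)$ left singular vectors $h$, with a random sign. Add $h/L$ to $\hat u$.

We count real arithmetic operations and treat Gaussian sampling and singular value decompositions as exact. The SDPs need no exact solver (Lemma 7).

## 4 Convergence Guarantees

We begin with a guarantee for fixed designs.

**Theorem 4.** Let $k\in\{1,2,3\}$, $B\ge1$ and $\lambda,\nu\in(0,1)$. There are $\eta>0$ and $C$, depending only on $B,\lambda,\nu$, for which the following holds. Suppose that $\hat\Sigma^{-1/2}X$ has SSC at level $\gamma$ with constant $\lambda n$ and the Hermite property at level $(4k,B,\eta)$. Let $\alpha\le\alpha_k(1-\gamma)-\nu$. Then for all $w^*,b,\varepsilon$ as in (1), Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\|w^T-w^*\|_{\hat\Sigma}\le\frac C{\sqrt n}\big(2^{-T}\|b\|_2+\|\varepsilon\|_2\big).$$
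Each iteration takes time $n^{O(1)}p^C\log(2T/\delta)$.

*Proof (Sketch).* Let $u$ be the current error of the walk. With inverse polynomial probability, the $s_i$ are close to $Q_i(u)$. If none of the tensors $F_j,D_{Im}$ correlates with $u$, then the test polynomials cannot distinguish $\langle x_i,u\rangle$ from $\mathcal N(0,s_i)$. But at clean points $\langle x_i,u\rangle$ equals the known residual $r_i$, up to dense noise. A law with 4, 8 or 12 Gaussian moments has no atom heavier than $2/3$, $8/15$ or $16/35$ respectively, and there are too many clean points for that. So some tensor reveals a direction of progress. Appendix A gives the full proof. ∎

Every sub-Gaussian design meets these assumptions, which gives our main result.

**Theorem 5.** Let $k\in\{1,2,3\}$, $K\ge1$ and $\tau,\nu\in(0,1)$. There is $C=C(K,\tau,\nu)$ for which the following holds. Let $x_1,\dots,x_n$ be i.i.d. and $(K,\tau,q)$-regular, and suppose
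$$\alpha\le\alpha_k(1-q)-\nu,\qquad n\ge C\Big(p+\log\frac1\delta\Big)^{2k}\log\frac{2p}\delta .$$
Then, with probability at least $1-\delta$ over $X$, the conclusion of Theorem 4 holds for all $w^*,b,\varepsilon$, with $\|\cdot\|_\Sigma$ in place of $\|\cdot\|_{\hat\Sigma}$.

*Remark 2.* The algorithm needs $K,\tau,q,\nu$, but neither $\Sigma$ nor the distribution. When $\varepsilon=0$, it reaches accuracy $\epsilon$ in $O(\log\frac{\|b\|_2}{\sqrt n\,\epsilon})$ iterations, as in [1].

*Remark 3.* TORRENT requires the largest eigenvalue over small subsets to be dominated by the smallest eigenvalue over their complements. Theorem 4 makes no such comparison, and $B/\lambda$ may be any constant. For fixed designs the two conditions are incomparable, since the Hermite property involves higher moments.

*Remark 4.* Uniform $x\in\{\pm1\}^p$ has $q_0=1/2$ and is $(1,\frac14,\frac12)$-regular. If a unit vector $v$ has a coordinate larger than $1/4$ in magnitude, condition on the other signs. Otherwise the Berry–Esseen theorem bounds the small-ball probability by $0.2+2(0.56)/4<1/2$. So HERMIT tolerates every $\alpha<1/4$ for this design, which is optimal.

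## 5 Lower Bounds

The breakdown point $(1-q_0)/2$ cannot be exceeded. If $2\alpha>1-q_0$, choose $v\ne0$ with $\mathbb P[\langle x,v\rangle\ne0]<2\alpha$. With probability tending to one, $X^\top v=b-b'$ for two $\alpha n$-sparse vectors. The pairs $(0,b)$ and $(v,b')$ then produce the same responses.

For the sample exponents, we use hidden-direction moment matching as in [20, 21] and a low-degree calculation as in [14]. Let $\mathbb P_0$ be the law of $n$ independent pairs, in each of which $x\sim\mathcal N(0,\mathrm{Id})$ and $y\sim\mathrm{Unif}[-1,1]$ are independent.

**Theorem 6.** Let $k\in\{1,2,3\}$ and $\alpha_{k-1}<\alpha<1/2$. There are constants $K,C,a>0$ and, for every $p$ and unit $v\in\mathbb R^p$, a law $\mu_v$ of $(x,y)$ with two properties.

1. The vector $x$ has $\Sigma=\mathrm{Id}$ and is $(K,\tau,C\tau)$-regular for all $\tau>0$. Moreover, $y=\langle x,v/a\rangle$ with probability $1-\alpha$.
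2. Let $\mathbb P_1$ be the law of $n$ samples from $\mu_v$ for a uniformly random $v$. Suppose $n\ge p$ and $n\Delta^{2k-1}=o(p^{2k})$ as $p\to\infty$. Let $f\in L^2(\mathbb P_0)$ be a polynomial of degree at most $\Delta$ in $X$, with arbitrary dependence on $y$. Then $|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$.

*Remark 5.* An estimate $w$ with error at most $1/100$ would distinguish these laws. On a fresh sample, $|y-\langle x,w\rangle|\le1/10$ has probability at least $0.49$ under $\mu_v$ and at most $0.1$ under the null. Theorem 6 concerns low-degree tests only. It is evidence of hardness for general algorithms, and such predictions can fail [22].

## A Proof of Theorem 4

In Lemmas 7 to 9, $C$ denotes constants that depend only on $B$ and $\lambda$, and never on $\eta\le1/4$.

We first fix $A$. By Claim 12, $\pi_a$ has Gaussian $L^2$ norm at most 1, so its coefficients are bounded uniformly in $a$. Since $s_i\ge s_0$ off $J$, every $P_i$ has coefficients bounded by $C$. The change of basis from $t^j$ to $\mathrm{He}_j(t;s_i)$ has entries that are polynomials in $s_i\in[0,2B]$. So we can fix $A=A(B,\lambda)$ such that $|c_{ij}|\le1$ always.

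**Lemma 7.** There is $B_1\ge4B^2$, depending only on $B$, such that (3) and every correction program met by the algorithm are feasible. Feasible points can be found in time $n^{O(1)}$, up to a factor depending on $B$ and $\eta$.

*Proof.* Since $H_{i2}=x_ix_i^\top-Q^*_{i2}$, the matrices $Q^*_{i2}$ solve (3).

Now let $(Q_i)$ be any solution of (3). Put $D_{i2}=Q^*_{i2}-Q_i$, and $D_{im}=Q^*_{im}$ for $m\ge3$. By (2), the difference $H_{ij}(v)-\mathrm{He}_j(\langle x_i,v\rangle;Q_i(v))$ is a fixed linear combination of products of $\langle x_i,v\rangle$, $Q_i(v)$ and the $D_{im}(v)$. Each product has at least one factor $D_{im}(v)$. Singling out one such factor in each product, we write the difference as
$$\sum_{m,l}\langle x_i,v\rangle^lD_{im}(v)G_{ijml}(v),$$
where $G_{ijml}(v)$ is a fixed linear combination of products of $Q_i(v)$ and the $D_{im'}(v)$.

Consider one such product, with factors of orders $m_1,m_2,\dots\ge2$ summing to $e$. There are at most $e/2$ factors, so we can choose $1\le a_r<m_r$ with $\sum_ra_r=\lfloor e/2\rfloor$. The Kronecker product of the corresponding flattenings represents this product, and its norm is bounded in terms of $B$ by (H1) and (3). So the $G_{ijml}$ can be chosen with $\|G^\flat_{ijml}\|$ bounded in terms of $B$.

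Multiply all these tensors by one common standard normal scalar. Then $\tilde H_{ij}=H_{ij}$, and (P1) holds for large $B_1$. Since $D_{i2}=(x_ix_i^\top-Q_i)-H_{i2}$ before this multiplication, (P2) holds with constant $6B$.

By (H3), $\langle\operatorname{avg}c_{ij}H_{ij},U\rangle\le B\|U\|_F+\eta\|U^\flat\|_*$ for all $U$. The right side is the support function of the compact convex set $\{F+N:\|F\|_F\le B,\ \|N^\flat\|\le\eta\}$. Hence $\operatorname{avg}c_{ij}H_{ij}$ lies in this set, which gives (P3).

After enlarging $B_1$, these solutions meet every upper bound with a factor 2 to spare. As $\|x_i\|^2\le n$ and $p\le n$, both programs have size and coefficients $n^{O(1)}$. Adding a small multiple of the identity to each positive semidefinite variable shows that each feasible set contains a ball of radius $n^{-O(1)}$. It also lies in a ball of radius $n^{O(1)}$, so the ellipsoid method applies. ∎

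For the next two lemmas, suppose WALK receives $\bar y=X^\top u^*+\bar b+\bar\varepsilon$, where
$$\|u^*\|\le1,\qquad\|\bar b\|_0\le\alpha n,\qquad\|\bar\varepsilon\|_2\le\eta\sqrt n.\tag{6}$$
Consider a step at which $u=u^*-\hat u$ satisfies $\zeta<\|u\|\le1$, and put $t_i=\langle x_i,u\rangle$.

By (2) and (H1), $t_i^d$ is a linear combination of $1,H_{i1}(u),\dots,H_{id}(u)$ with coefficients bounded by $C$. By (H3), $\operatorname{avg}|H_{ij}(u)|\le B+1$. Therefore
$$\operatorname{avg}(1+|t_i|)^d\le C.\tag{7}$$

**Lemma 8.** For any $s_1,\dots,s_n\in[0,2B]$,
$$\operatorname{avg}\big[P_i(t_i)-\mathbb EP_i(\sqrt{s_i}Z)\big]\ge\min\{s_0,\ \nu-C\eta\}.$$

*Proof.* If $|J|\ge\gamma n$, then SSC shows that the left side is at least $\lambda\zeta^2-s_0=s_0$.

Suppose $|J|<\gamma n$. By Claim 12, $\mathbb EP_i(\sqrt{s_i}Z)\le1-\alpha_k$ for $i\notin J$. Hence
$$\operatorname{avg}\mathbb EP_i(\sqrt{s_i}Z)\le1-\alpha_k(1-\gamma)\le1-\alpha-\nu .$$
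Each $P_i$ is the square of a polynomial $f_i$ of degree at most $d/2$, with coefficients bounded by $C$ and $f_i(r_i)=1$. At a clean point, $r_i=t_i+\bar\varepsilon_i$. If $|\bar\varepsilon_i|\le1$, the mean value theorem and $f_i^2\ge2f_i-1$ give
$$P_i(t_i)\ge1-C|\bar\varepsilon_i|(1+|t_i|)^{d/2}.$$
If $|\bar\varepsilon_i|>1$, the same bound holds because $P_i\ge0$. Corrupted points contribute nonnegative terms. By Cauchy–Schwarz, (6) and (7), we get $\operatorname{avg}P_i(t_i)\ge1-\alpha-C\eta$. ∎

**Lemma 9.** Let $\eta$ be small enough in terms of $B,\lambda,\nu$. Then, conditionally on the past, the step lowers $\|u\|^2$ by at least $1/L^2$ with probability at least $p^{-C'}$, where $C'=C'(B,\lambda,\nu)$.

*Proof.* Write $\mathcal C(V)=\operatorname{avg}\langle Q_i,V\rangle Q_i$. Apply Lemma 13 to $Q_I$ with $\phi=Q_I(u)$. With the probability stated there, $\|W-\mathcal C(uu^\top)\|\le\eta/4$, and we condition on this event. Since $uu^\top$ is feasible in line 1 of WALK, $\|\mathcal C(V-uu^\top)\|\le\eta$. Also $\|V-uu^\top\|_*\le2$, so
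$$\operatorname{avg}\big(s_i-Q_i(u)\big)^2=\big\langle\mathcal C(V-uu^\top),V-uu^\top\big\rangle\le2\eta .$$

We claim that one of the following holds:

- (i) $F_j(u)\ge\eta$ for some $j$;
- (ii) $\mathbb ED_{Im}(u)^2\ge\eta$ for some $m$.

Suppose both fail. Put $\omega_i=|s_i-Q_i(u)|+\sum_m(\mathbb ED_{im}(u)^2)^{1/2}$. Then $\omega_i\le C$ by (P1), and $\operatorname{avg}\omega_i^2\le C\eta$. By (P1) we also have $\mathbb EG_{ijml}(u)^2\le B_1$. So Cauchy–Schwarz in (5) gives
$$|\mathrm{He}_j(t_i;s_i)-\tilde H_{ij}(u)|\le C(1+|t_i|)^{d-2}\omega_i .$$
By Hölder's inequality and (7), the average of the right side is at most $C(\operatorname{avg}\omega_i^{d/2})^{2/d}\le C\eta^{2/d}$, where we used $d\ge4$. By (P3) and the failure of (i), $\operatorname{avg}c_{ij}\tilde H_{ij}(u)\le3\eta$. Then (4) yields
$$\operatorname{avg}\big[P_i(t_i)-\mathbb EP_i(\sqrt{s_i}Z)\big]\le C\eta^{2/d}.$$
We fix $\eta$ so small that this contradicts Lemma 8, which proves the claim.

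In each case we now find a matrix $N$ with $\|N\|_F\le B_1$ and $\|N^\top u\|\ge\eta$.

- In case (i), take $N=F_j^{[1]}$. This is one of the matrices in line 3.
- In case (ii) with $m=2$, take $N=\mathbb E[D_{I2}(u)D_{I2}]$. Then $u^\top Nu\ge\eta$. By Cauchy–Schwarz, (P1) and (P2), $\langle N,U\rangle\le B_1\|U\|_F$ for all $U$.
- In case (ii) with $m\ge3$, take $N=\mathbb E[D_{Im}(u)\sum_cu_cM_c]$, where $(M_c)$ are the slices of $D_{Im}$. Then $u^\top Nu^{\otimes(m-2)}\ge\eta$. Since $\|\sum_cu_cM_c\|_F=\|(D_{Im}^{[1]})^\top u\|$, Cauchy–Schwarz and (P1) give $\|N\|_F\le B_1$.

In case (ii), Lemma 13 applies with $\phi=D_{I2}(u)$ or $\phi_c=D_{Im}(u)u_c$. Its hypotheses follow from (P1), since for $m\ge3$ symmetry gives
$$\sum_cM_cM_c^\top=D_{Im}^{[1]}(D_{Im}^{[1]})^\top,\qquad\sum_cM_c^\top M_c=D_{Im}^{[m-2]}(D_{Im}^{[m-2]})^\top .$$
So $\mathrm{Guess}(D_{Im})$ is within $\eta/4$ of $N$ with the probability stated there.

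Once a matrix in line 3 is within $\eta/4$ of $N$, Lemma 14 shows that $\langle h,u\rangle\ge1/L$ with probability at least $1/(4dL)$. In that event $\|u-h/L\|^2\le\|u\|^2-1/L^2$. Multiplying the three probabilities completes the proof. ∎

*Proof of Theorem 4.* The decrease in Lemma 9 can occur at most $L^2$ times in a row. So under (6), one run of WALK visits a point within $\zeta$ of $u^*$ with probability at least $p^{-C'L^2}$. The repetitions in Algorithm 1 raise this probability to $1-\delta/T$.

Let $\sigma=\|\varepsilon\|_2/\sqrt n$. The points retained by $\ell(w)$ include at least $(1-2\alpha)n\ge\gamma n$ clean ones, and there are at least $(1-\alpha)n$ clean points in all. Hence
$$\sqrt\lambda\,\|w-w^*\|-\sigma\le\ell(w)\le\|w-w^*\|+\sigma.\tag{8}$$

Suppose $\sigma\le\eta\,\ell(w)$. Then (8) gives $\|w-w^*\|\le R$, and (6) holds with $u^*=(w^*-w)/R$. If $\|\hat u-u^*\|\le\zeta$, then
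$$\ell(w+R\hat u)\le R\zeta+\sigma\le\ell(w)/2 .$$
Since $\ell$ never increases, with probability at least $1-\delta$ we have $\ell(w^T)\le\max\{2^{-T}\ell(w^0),\sigma/\eta\}$. The least squares estimate $w^0$ has $\ell(w^0)\le\|b+\varepsilon\|_2/\sqrt n$. The left inequality of (8) finishes the proof. ∎

## B Proof of Theorem 5

We verify the assumptions of Theorem 4.

Slabs in $\mathbb R^p$ have VC dimension $O(p)$. By the VC inequality and sub-Gaussian covariance estimation [25], with probability at least $1-\delta/2$ we have $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, and every slab $\{|\langle x,v\rangle|\le\tau\|v\|_\Sigma\}$ contains at most $(q+\nu/2)n$ points.

Put $\gamma=q+\nu$. Any set of at least $\gamma n$ points has at least $\nu n/2$ points outside each slab. So $\hat\Sigma^{-1/2}X$ has SSC at level $\gamma$ with $\lambda=\nu\tau^2/4$. Moreover, $\alpha\le\alpha_k(1-\gamma)-\nu/2$.

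The Hermite property has two invariances.

- It is preserved when any $x_i$ changes sign: multiply $Q^*_{im}$ by $(-1)^m$.
- If $\|M\|\le\mu$ with $\mu\ge1$, then passing from $X$ to $MX$ turns level $(d,B,\eta)$ into level $(d,\mu^dB,\mu^d\eta)$: apply $M$ to every mode of every tensor.

We use [11, Theorem 1.1]: *there is a universal $c_0\ge1$ such that every centered random vector $x'$ with $\mathbb P[|\langle x',v\rangle|>t]\le2e^{-t^2/2}$ for all unit $v$ and all $t\ge0$ satisfies $\mathbb Ef(x')\le\mathbb Ef(c_0g)$ for all convex $f$, where $g\sim\mathcal N(0,\mathrm{Id})$.* We write this conclusion as $x'\le_{\rm cx}c_0g$.

Let $\bar x_i=\pm\Sigma^{-1/2}x_i/(2c_0K)$, with independent random signs. Then $2\bar x_i\le_{\rm cx}g$, so Theorem 11 applies with failure probability $\delta/2$. Up to signs, $\hat\Sigma^{-1/2}x_i$ is the image of $\bar x_i$ under a common matrix of norm at most $\mu=3c_0K$. Thus $\hat\Sigma^{-1/2}X$ has the Hermite property with $B=\mu^d2^dd!$ and any prescribed $\eta$, once the constant in the sample size is large enough. ∎

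## C Proof of Theorem 6

**Construction.** On polynomials of degree less than $d=4k$, define $\mathcal L(P)=\mathbb EP(Z)-(1-\alpha)P(0)$.

If $\deg f\le2k-1$, then Cauchy–Schwarz in the Hermite basis gives
$$f(0)^2\le\mathcal K_{k-1}(0,0)\,\mathbb Ef(Z)^2=\frac{\mathbb Ef(Z)^2}{1-\alpha_{k-1}} .$$
Here we used $\mathrm{He}_{2k-1}(0)=0$, $\mathcal K_0=1$ and the identities in Claim 12. Nonnegative univariate polynomials are sums of squares. So $\mathcal L(P)>0$ for every nonzero $P\ge0$ of degree less than $d$.

For some $M$, the same holds for every nonzero $P$ that is nonnegative on $[-M,M]$. Otherwise, a limit of normalized counterexamples as $M\to\infty$ would give a contradiction.

Consider the functionals $P\mapsto\int_{-M}^MP\rho$, where $\rho$ is bounded above and below by positive constants. They form a convex cone, which is open because $\rho$ can be perturbed by small polynomials. This cone contains $\mathcal L$. If not, separation would give a nonzero $P\ge0$ on $[-M,M]$ with $\mathcal L(P)\le0$.

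Perturb the density representing $\mathcal L$ by polynomials. For a small $a>0$ and all $y\in[-1,1]$, we obtain uniformly bounded $\rho_y\ge0$ on $[-M,M]$, continuous in $y$, such that $(1-\alpha)\delta_{ay}+\rho_y(t)\,dt$ has the moments of $Z$ in degrees $0,\dots,d-1$.

To sample from $\mu_v$, draw $y\sim\mathrm{Unif}[-1,1]$ and then $t$ from this law. Let $x$ be $tv$ plus an independent standard Gaussian vector in $v^\perp$. The variable $t$ has mean 0, variance 1, bounded support and bounded density. Every unit projection of $x$ has the form $ct+\sqrt{1-c^2}Z$, so it is uniformly sub-Gaussian with uniformly bounded density. This proves part 1.

**Low-degree bound.** Let $\beta_j(y)=\mathbb E[\mathrm{He}_j(t)\mid y]/\sqrt{j!}$. Then $\beta_j=0$ for $1\le j<d$. Cramér's inequality $|\mathrm{He}_j(t)|\le1.09\sqrt{j!}\,e^{t^2/4}$ gives $\beta_j^2\le C$ for all $j$.

Given $y$, form the vector of expectations of the orthonormal Hermite polynomials in $x$ of degree $j$. Under $\mu_v$ and $\mu_{v'}$, these vectors have inner product $\beta_j(y)^2\langle v,v'\rangle^j$.

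The responses have the same law under $\mathbb P_0$ and $\mathbb P_1$. Expand $f$ in the Hermite basis in $X$ and apply Cauchy–Schwarz. With $v,v'$ independent and uniform,
$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f\cdot\sum_{m=1}^\Delta\mathbb E\langle v,v'\rangle^m\cdot[z^m]\Big(1+\sum_{j\ge d}\mathbb E\beta_j^2\,z^j\Big)^n .$$
We have $0\le\mathbb E\langle v,v'\rangle^m\le(m/p)^{m/2}$. For $0<z\le1/2$, the coefficient of $z^m$ is at most $z^{-m}e^{2Cnz^d}$. The hypotheses imply $\Delta\le n$ for large $p$, so we may take $z=\frac12(m/n)^{1/d}$. The $m$-th term is then at most
$$\big(C'\,n\Delta^{2k-1}/p^{2k}\big)^{m/d},$$
and the sum is $o(1)$. ∎

## D Statistical Properties of Sub-Gaussian Designs

We use [12, Proposition 3.3]: *if $x$ is finitely supported and $x\le_{\rm cx}(1-\epsilon)g$ for some $\epsilon\in(0,1)$, then $x$ and $g$ have a coupling in which $\mathbb E[g\mid x]=x$ and the law of $g$ given $x$ has a log-concave density with respect to the standard Gaussian measure.* By the Brascamp–Lieb inequality, each of these conditional laws satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

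**Lemma 10.** Suppose $2x\le_{\rm cx}g$. There are random symmetric tensors $Q^*_2,\dots,Q^*_d$, jointly distributed with $x$, that almost surely satisfy (H1) with $B=2^dd!$. The tensors $H_j$ defined from them by (2) satisfy
$$\mathbb E\langle H_j,U\rangle^2\le j!\,\|U\|_F^2\qquad\text{for all }U\text{ and }j\le d.\tag{9}$$

*Proof.* First let $x$ be finitely supported, and take the coupling above. Conditionally on $x$, the vector $\xi=g-x$ is centered. Let $\psi(v)=\sum_{m\ge2}\kappa_m(v)/m!$ be its cumulant generating function. Put $Q_2^*=\mathrm{Id}-\kappa_2$, and $Q^*_m=-\kappa_m$ for $m\ge3$. The Poincaré inequality gives $0\preceq Q^*_2\preceq\mathrm{Id}$.

We have
$$\mathbb E\big[e^{\langle v,g\rangle-\|v\|^2/2}\mid x\big]=e^{\langle v,x\rangle+\psi(v)-\|v\|^2/2}.$$
So for $j\le d$, $H_j$ is the conditional expectation of the $j$-th Hermite tensor of $g$. Jensen's inequality gives (9).

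To bound the flattenings, work conditionally on $x$. Define symmetric tensors $A_a$, polynomial in $\xi$, by $e^{\langle v,\xi\rangle-\psi(v)}=\sum_aA_a(v)/a!$. For $a\ge1$ and symmetric $U$, we have $\mathbb EA_a=0$ and $\partial_{\xi_c}\langle A_a,U\rangle=a\langle A_{a-1},U(e_c,\cdot)\rangle$. Induction with the Poincaré inequality gives $\mathbb E\langle A_a,U\rangle^2\le(a!)^2\|U\|_F^2$.

Viewing tensors as vectors, the matrices $E_{ab}=\mathbb E[A_aA_b^\top]/(a!\,b!)$ therefore have norm at most 1. They satisfy
$$\psi(v+w)-\psi(v)-\psi(w)=\log\Big(1+\sum_{a,b\ge1}\langle v^{\otimes a},E_{ab}\,w^{\otimes b}\rangle\Big).$$
Compare the terms of bidegree $(a,b)$ with $a,b\ge1$. The left side gives $\langle v^{\otimes a},\kappa_{a+b}^{[a]}w^{\otimes b}\rangle/(a!\,b!)$. The right side gives $\langle v^{\otimes a},Ew^{\otimes b}\rangle$, where $E$ is a sum of at most $2^{a+b}$ Kronecker products of matrices $E_{a'b'}$, with coefficients in $[-1,1]$. Tensor powers span the symmetric tensors, so $\kappa_{a+b}^{[a]}/(a!\,b!)$ is the compression of $E$ to symmetric tensors. Hence $\|\kappa_{a+b}^{[a]}\|\le2^{a+b}a!\,b!$, which proves (H1).

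For general $x$, take its conditional expectations along finite partitions that increase to the Borel $\sigma$-field. They converge to $x$, and they satisfy the hypothesis by Jensen's inequality. The associated tensors $Q^*_m$ are bounded, so a subsequence of the joint laws converges weakly. Condition (H1) is closed. Inequality (9) passes to the limit because $\langle H_j,U\rangle^2$ is a nonnegative continuous function of $(x,Q^*_2,\dots,Q^*_d)$. ∎

**Theorem 11.** Let $d\in\{4,8,12\}$ and $\eta\in(0,1)$. Let $x_1,\dots,x_n$ be i.i.d. with $2x_i\le_{\rm cx}g$. If $n\ge C_\eta(p+\log\frac1\delta)^{d/2}\log\frac{2p}\delta$, then $X$ has the Hermite property at level $(d,2^dd!,\eta)$ with probability at least $1-\delta$.

*Proof.* Here $C$ denotes absolute constants. Attach the tensors of Lemma 10 to each point independently, so that (H1) holds.

Convex domination gives $\mathbb Ee^{\|x_i\|^2}\le\mathbb Ee^{\|g\|^2/4}=2^{p/2}$. So with probability at least $1-\delta/4$, every point has $\|x_i\|^2\le p+\log(4n/\delta)$. We also have $\|Q^*_{im}\|_F\le C\sqrt p$. At points obeying the norm bound, therefore, $\|H_{ij}\|_F\le\rho^j$, where $\rho=C\sqrt{p+\log(n/\delta)}$.

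Replace $H_{ij}$ by zero at all other points. This preserves independence and (9), and it suffices to prove (H2) and (H3) for the truncated tensors. By taking $C_\eta$ large, we can make $\rho^d\log(2p/\delta)/n$ smaller than any prescribed multiple of $\eta^2$.

For (H2), view $H_{i2}$ as a vector. The matrices $H_{i2}H_{i2}^\top$ have norm at most $\rho^4\le\rho^d$ and mean at most $2\,\mathrm{Id}$. By the matrix Chernoff inequality [23], their average has norm at most 12, except with probability $p^22^{-12n/\rho^4}\le\delta/4$.

For (H3), fix $j$ and put
$$Y=\sup_{\|U^\flat\|_*\le1}\big(\operatorname{avg}|\langle H_{ij},U\rangle|-\mathbb E|\langle H_{1j},U\rangle|\big).$$
Symmetrization and contraction [17] give $\mathbb EY\le2\,\mathbb E\|\operatorname{avg}\epsilon_iH_{ij}^\flat\|$, with independent signs $\epsilon_i$. The matrix $H_{1j}^\flat$ has at most $p^{d/2}$ rows and at most $p^{d/2}$ columns. So (9) bounds the norms of both $\mathbb EH_{1j}^\flat(H_{1j}^\flat)^\top$ and $\mathbb E(H_{1j}^\flat)^\top H_{1j}^\flat$ by $d!\,p^{d/2}$. The matrix Bernstein inequality [23] gives
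$$\mathbb EY\le C\sqrt{\frac{p^{d/2}\log p}n}+\frac{C\rho^d\log p}n .$$

Each function in the supremum takes values in $[0,\rho^d]$ and has variance at most $d!$. By Bousquet's inequality [24], with probability at least $1-\delta/(2d)$,
$$Y\le2\,\mathbb EY+C\sqrt{\frac{\log(2d/\delta)}n}+\frac{C\rho^d\log(2d/\delta)}n\le\eta .$$
Since $\mathbb E|\langle H_{1j},U\rangle|\le\sqrt{d!}\,\|U\|_F$, a union bound over $j$ proves (H3). ∎

## E Supplementary Results

**Claim 12.** For $k\in\{1,2,3\}$ and every real $a$, we have $\pi_a(a)=1$ and $\mathbb E\pi_a(Z)^2\le1-\alpha_k$.

*Proof.* The first statement is immediate. Orthogonality gives $\mathbb E\pi_a(Z)^2=1/\mathcal K_k(a,a)$. Writing $z=a^2$ and expanding,
$$2\,\mathcal K_1(a,a)=3+z^2,\qquad24\,\mathcal K_2(a,a)=45+z^2\big((z-4)^2+14\big),$$
$$720\,\mathcal K_3(a,a)=1575+z^2\big((z^2-12z+25)^2+31z^2-240z+950\big).$$
The quadratic $31z^2-240z+950$ has negative discriminant. So $1/\mathcal K_k(a,a)$ is largest at $a=0$, where it equals $2/3$, $8/15$ and $16/35<1/2$ respectively. ∎

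**Lemma 13.** Let $(M_c)$ be the slices of a random symmetric tensor $D$ of order between 2 and $d$. Suppose $\mathbb E\sum_cM_cM_c^\top$ and $\mathbb E\sum_cM_c^\top M_c$ have norm at most $B_1$. Let $N=\mathbb E\sum_c\phi_cM_c$ for random scalars with $\mathbb E\sum_c\phi_c^2\le B_1$. Then
$$\mathbb P\big[\|\mathrm{Guess}(D)-N\|\le\eta/4\big]\ge\tfrac12\,p^{-64dB_1^2/\eta^2}.$$

*Proof.* Let $\Gamma(U)=\mathbb E\sum_c\langle M_c,U\rangle M_c$. We may write $\mathrm{Guess}(D)=\Gamma^{1/2}(G)/\vartheta$ for a standard Gaussian matrix $G$.

The bound for Gaussian matrix series [23, Theorem 4.1.1] gives $\mathbb E\|\Gamma^{1/2}(G)\|\le\sqrt{2B_1d\log p}=\vartheta\eta/8$. So the symmetric set $\mathcal S=\{G:\|\Gamma^{1/2}(G)\|\le\vartheta\eta/4\}$ has probability at least $1/2$.

By Cauchy–Schwarz, $\langle N,U\rangle^2\le B_1\langle\Gamma(U),U\rangle$ for all $U$. Hence $N=\Gamma^{1/2}(N_0)$ for some $N_0$ with $\|N_0\|_F^2\le B_1$. The event in question is $G-\vartheta N_0\in\mathcal S$. By the symmetry of $\mathcal S$, its probability equals
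$$e^{-\vartheta^2\|N_0\|_F^2/2}\;\mathbb E\big[\mathbf 1_{\mathcal S}(G)\cosh\langle\vartheta N_0,G\rangle\big]\ge\tfrac12e^{-\vartheta^2B_1/2}.$$
Substituting the value of $\vartheta$ gives the bound. ∎

**Lemma 14.** Suppose $\|u\|\le1$, $\|N\|_F\le B_1$, $\|N^\top u\|\ge\eta$ and $\|W-N\|\le\eta/4$. Then one of the top $\min(L,p)$ left singular vectors $h$ of $W$ satisfies $|\langle h,u\rangle|\ge1/L$.

*Proof.* Every singular value of $W$ is at most $2B_1$. Those after the first $L$ are at most $B_1/\sqrt L+\eta/4\le\eta/2$. Therefore
$$\frac{9\eta^2}{16}\le\|W^\top u\|^2\le4B_1^2L\max_h\langle h,u\rangle^2+\frac{\eta^2}4 .$$
This gives $\max_h\langle h,u\rangle^2\ge\eta^2/(16B_1^2L)\ge1/L^2$. ∎
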